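# Pairs of Environments Do Not Suffice: Lower Bounds for Causal Effect Identification in Heterogeneous Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the effect of a treatment on an outcome in a linear model with one latent confounder, observed in $m$ environments that share this effect. Kivva, Akbari, Salehkaleybar and Kiyavash (2025) gave identifiability conditions for two environments and asked whether a larger collection can succeed when every pair fails.

Suppose it is known which mechanisms differ between each two environments. For every even $m\ge4$, we construct $m$ environments with non-Gaussian noises that identify the effect although no $m-1$ of them do. When the treatment and confounder noises are non-Gaussian, we give an exact criterion for every $m$. For Gaussian noises, deciding identifiability is complete for the universal theory of the reals, although the graph has only three nodes. With two confounders, it is coNP-hard even for non-Gaussian noises.

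In contrast, with one confounder and no knowledge of what changes, every identifying collection contains an identifying subcollection of at most four environments, and four can be necessary.

## 1 Introduction

A latent common cause of a treatment $T$ and an outcome $Y$ usually prevents us from learning the effect of $T$ on $Y$ from one observational distribution. Even a linear model with non-Gaussian noises leaves two possible values (Salehkaleybar et al., 2020). Data from several environments can remove the ambiguity when some mechanisms change and others stay fixed.

Kivva et al. (2025) studied this possibility for the graph with edges $U\to T$, $U\to Y$ and $T\to Y$, where $U$ is latent. Apart from the treatment effect, the model has five *factors*: two coefficients and three noise distributions. Under case-specific conditions, they identify the effect from two environments that differ in one known factor other than the outcome noise. They handle larger collections pair by pair, and their conclusion leaves open whether this misses identifiable cases.

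We show that it does, and that examining subcollections of any fixed size also misses such cases. Our contributions are as follows. The first four assume that the set of changed factors is known for each pair of environments.

- For every even $m\ge4$, there are $m$ environments with non-Gaussian noises, all of which are needed for identification. For Gaussian noises and $m=6,10,14,\dots$, this happens on an open set of parameters (Theorem 1).
- If the treatment and confounder noises are non-Gaussian, identifiability is decided by two conditions on pairs and one condition on cycles (Theorem 2).
- For Gaussian noises, deciding identifiability is $\forall\mathbb R$-complete (Theorem 3). On compact parameter boxes, with $N$ samples per environment, the best confidence sets for an identifiable effect shrink at the worst-case rate $N^{-2^{-\Theta(m)}}$ (Theorem 4).
- With a second confounder, deciding identifiability is coNP-hard even when all noises are non-Gaussian (Theorem 5).
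- With one confounder and no information on the changes, an identifiable effect is always identifiable from at most four of the environments. This bound is sharp (Theorem 6).

## 2 Preliminaries

### 2.1 Notation

Environment $i\in[m]=\{1,\dots,m\}$ follows the structural causal model (SCM)

$$
\mathcal M^{(i)}:\qquad U=\epsilon_u^{(i)},\qquad T=\alpha_iU+\epsilon_t^{(i)},\qquad Y=\beta T+\gamma_iU+\epsilon_y^{(i)}.
$$

Only the law of $(T,Y)$ is observed. We drop the index $i$ when it is clear, and write $\sim$ for equality in law.

**Assumption 1.** In every environment, $\alpha\gamma\ne0$. The noises are independent and centered, have positive variances, and have moment generating functions that are finite near zero.

**Assumption 2.** The treatment effect $\beta$ is the same in all environments.

A *family* is a finite collection of SCMs satisfying both assumptions. In each environment,

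$$
(T,Y)=(1,\beta)\,\epsilon_t+(1,\beta+\gamma/\alpha)\,\alpha\epsilon_u+(0,1)\,\epsilon_y .
$$

We call $\epsilon_t$, $\alpha\epsilon_u$ and $\epsilon_y$ the *sources*, with *slopes* $\beta$, $\beta+\gamma/\alpha$ and $\infty$. Conversely, take independent sources $R_b,R_r,R_\infty$ with distinct slopes $b,r,\infty$. The SCMs with these sources and effect $b$ are

$$
\epsilon_t=R_b,\quad \epsilon_u=R_r/\lambda,\quad \epsilon_y=R_\infty,\quad \alpha=\lambda,\quad \gamma=\lambda(r-b),\qquad \lambda\neq0. \tag{1}
$$

### 2.2 Identifiability from many environments

The five factors are $\alpha$, $\gamma$ and the laws of $\epsilon_u,\epsilon_t,\epsilon_y$. As in Kivva et al. (2025), $\mathcal F(\mathcal M^{(i)},\mathcal M^{(j)})$ is the set of factors that differ between environments $i$ and $j$.

**Definition 1 (Change table).** A *change table* assigns to each factor a partition of $[m]$ into *blocks*. A family *respects* the table if every factor is constant on each of its blocks. The table is *exact* for the family if, in addition, different blocks carry different values. The *trivial* table has only singleton blocks.

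Knowing the exact table is the same as knowing $\mathcal F(\mathcal M^{(i)},\mathcal M^{(j)})$ for all $i,j$. The trivial table carries no information.

**Definition 2 (Identifiability).** Fix a family and a table that it respects. For nonempty $I\subseteq[m]$, an *alternative* on $I$ is a family indexed by $I$ that has the same observed laws and respects the table restricted to $I$. Let $B(I)$ be the set of treatment effects of these alternatives, and put $B=B([m])$. The effect is *identifiable from $I$* if $B(I)=\{\beta\}$.

Tildes mark the parameters of an alternative. A family with Gaussian noises has at most $5m+1$ parameters: $\beta$, and one coefficient or variance per block.

**Remark 1.** One could also require the table to be exact for every alternative. Theorems 1, 3 and 4 remain true under this convention, because the alternatives constructed for them have exact tables.

## 3 Main results

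Our first theorem answers the question of Kivva et al. (2025). All proofs are in Appendix A.

**Theorem 1.**

(a) *For every even $m\ge4$, there is a family with all noises non-Gaussian such that, given its exact table, $\beta$ is identifiable from $[m]$ but from no proper subset.*

(b) *For every $m\in\{6,10,14,\dots\}$, there is a table and a nonempty open set of parameters of Gaussian families with this exact table for which the same conclusion holds. For these families, $B(I)$ contains an open interval whenever $I\ne[m]$.*

Both constructions place the environments on a cycle, with neighbors sharing factors. A wrong effect can be fitted along any path, but the fit fails when the cycle closes.

### 3.1 The case of non-Gaussian noises

**Theorem 2.** *Let a family respect a table, and suppose that $\epsilon_u^{(i)}$ and $\epsilon_t^{(i)}$ are non-Gaussian for every $i$. Then $\beta$ is not identifiable from $[m]$ if and only if all of the following hold.*

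(a) *The ratio $\gamma_i/\alpha_i$ does not depend on $i$.*

(b) *If $i,j$ share a block of $\epsilon_t$, then $\alpha_i\epsilon_u^{(i)}\sim\alpha_j\epsilon_u^{(j)}$.*

(c) *There are nonzero numbers $\lambda_1,\dots,\lambda_m$ such that $\lambda_i=\lambda_j$ whenever $i,j$ share a block of $\alpha$ or $\gamma$, and $\epsilon_t^{(i)}/\lambda_i\sim\epsilon_t^{(j)}/\lambda_j$ whenever they share a block of $\epsilon_u$.*

*In that case $B=\{\beta,\ \beta+\gamma_1/\alpha_1\}$.*

For two environments, a change only in $\alpha$ or only in $\gamma$ violates (a). A change only in $\epsilon_u$ violates (b), and a change only in $\epsilon_t$ violates (c). These are the four cases of Kivva et al. (2025), whose theorems need less non-Gaussianity.

Only (c) can involve more than two environments, and it is easy to check once the noise laws have been compared in pairs. Each satisfiable constraint fixes $|\lambda_j/\lambda_i|$, and either fixes the sign of this ratio or leaves it free. We propagate absolute values and signs along spanning forests of their respective constraints, and then test the remaining edges.

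### 3.2 The case of Gaussian noises

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the solvability of polynomial equations and inequalities over the reals. Their complements form the class $\forall\mathbb R$, which contains coNP.

**Theorem 3.** *Given a table and $m$ rational positive definite $2\times2$ matrices, it is $\forall\mathbb R$-complete to decide whether all families that respect the table and have centered Gaussian observed laws with these covariances share the same effect. Hardness holds even on inputs generated by a family with $\beta=0$ for which the table is exact.*

Thus the Gaussian case has no complete polynomial-time criterion unless $\mathrm P=\mathrm{NP}$.

The construction also limits estimation. Suppose we observe $N$ independent samples from each environment. A *box* is a compact product of intervals in the Gaussian parameter space of the table, with the true parameter in its interior. Coefficients are nonzero and variances are positive throughout the box. A confidence set is *honest* if it covers the effect with probability at least $0.95$ at every point of the box.

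**Theorem 4.**

(a) *For every $n\ge1$, there is a Gaussian family of $12n+6$ environments whose effect is identifiable given its exact table, with the following property. For every box there is $c>0$ such that, for all large $N$, every honest confidence set has diameter at least $cN^{-2^{-(n+1)}}$ with probability at least $0.8$.*

(b) *For every Gaussian family of $m$ environments with identifiable effect and every box, some honest confidence set has diameter $O(N^{-1/L})$ with probability at least $0.95$, where $L=80^{10m+16}$.*

Probabilities refer to the true family, and constants may depend on the family and the box.

Both lower bounds come from encoding arithmetic in a change table. A *gate* is an equation

$$
z=xy+qx+py,
$$

where $x,y,z$ are variables, not necessarily distinct, and $p,q>1$ are rational. Its *residual* is $xy+qx+py-z$. A *gate system* is a finite list of gates with two distinguished variables, $o$ and $x_0$. All assignments, including solutions, are required to have $o=0$.

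**Proposition 1.** *From a system of $g$ gates, one can compute in polynomial time the exact table and the rational covariance matrices of a Gaussian family with $4g+6$ environments and $\beta=0$, such that the following hold.*

(i) *Every $b\in B$ satisfies $b(1+2x_0)=x_0$ for some solution of the system.*

(ii) *Every assignment close enough to zero yields a Gaussian family with the same exact table and effect $b=x_0/(1+2x_0)$. Its parameters tend to the true ones as the assignment tends to zero. It reproduces all covariance matrices of $(T,Y-bT)$, except that in one environment per gate, $\operatorname{Var}T$ is shifted by the residual of that gate.*

### 3.3 The case of two latent confounders

Add an independent confounder $U'=\epsilon_{u'}$, which contributes $\alpha'U'$ to the equation of $T$ and $\gamma'U'$ to that of $Y$. We extend Assumption 1 to it. Change tables now have eight factors.

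**Theorem 5.** *With two confounders, it is coNP-hard to decide whether $\beta$ is identifiable given the exact table. This holds even when the input lists the true family, its coefficients are rational, and every noise is distributed as a rational multiple of a centered standard exponential variable.*

### 3.4 The case of unknown changes

We return to one confounder. The noises may now be Gaussian or non-Gaussian in any combination.

**Theorem 6.** *Under the trivial table, if $\beta$ is identifiable from $[m]$, then it is identifiable from at most four of the environments. There is a family of four environments that identifies $\beta$ under the trivial table although no three of them do.*

The unbounded size in Theorem 1 therefore comes from the information in the table.

## 4 Related Work

The closest work is Kivva et al. (2025), from which we take the model, the change sets and the question. Their sufficient conditions are unaffected by our results. Other multi-environment methods use invariance to find direct causes (Peters et al., 2016) or causal graphs. For example, Montagna and Locatello (2026) show that three environments suffice for the graph under their assumptions. We ask instead how large a minimal identifying collection can be.

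For a single environment, the ambiguity from exchanging two sources appears in Hoyer et al. (2008) and Salehkaleybar et al. (2020). Schkoda et al. (2024) compute the candidates from cumulants, and Tramontano et al. (2025) select among them with proxies or instruments. Lemma 1 below is a standard uniqueness argument for linear mixtures (Kagan et al., 1973). The role of Gaussian components, which we use in Theorem 6, goes back to Reiersøl (1950). Condition (c) of Theorem 2 is a balance condition for gain graphs (Zaslavsky, 1989). Equations around cycles also yield identification in tree-shaped SCMs (van der Zander et al., 2022), where the cycles consist of variables.

Dörfler et al. (2024) proved that identifiability from a given covariance matrix is $\forall\mathbb R$-hard for linear SCMs, even for a single edge. We follow their strategy of encoding a polynomial system that has one known solution. Their graphs grow with the instance. Likewise, the NP-hardness of invariant prediction (Gu et al., 2025) uses a growing number of covariates. Theorems 3 and 5 concern fixed graphs with two observed variables. Theorem 4 uses the effective Łojasiewicz inequality of Basu and Mohammad-Nezhad (2022) and the classical repeated-powering example recalled there.

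## 5 Conclusion

When the changed factors are known, identification can require arbitrarily many environments jointly. A simple criterion covers one confounder with non-Gaussian treatment and confounder noises. Gaussian noises or a second confounder make the decision problem hard. For one confounder without change information, four environments are enough whenever the whole collection is.

Theorems 3 to 5 are worst-case statements and do not settle the complexity for generic parameters. We also leave open the largest size of a minimal identifying collection when every pair has the same change set.

## Appendix A: Proofs

Write $\kappa_k$ for the $k$-th cumulant. Under Assumption 1, cumulants determine laws. We use two classical facts. By Marcinkiewicz's theorem, a noise with only finitely many nonzero cumulants is Gaussian. By Cramér's theorem, independent summands of a Gaussian variable are Gaussian.

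Throughout, $Z$ is a centered standard exponential variable, so $\kappa_k(Z)\ne0$ for $k\ge2$.

### A.1 Proof of Theorem 2

**Lemma 1.** *Suppose two SCMs with one confounder have the same observed law. At each slope, their sources have equal cumulants of all orders $k\ge3$, where an absent source counts as zero. If the SCMs have the same slopes, the sources at each slope have equal laws.*

*Proof.* Put $\ell_r=s+rt$ for finite $r$, and $\ell_\infty=t$. Then

$$
\kappa_k(sT+tY)=\sum_r\kappa_k(R_r)\,\ell_r^k .
$$

By the Vandermonde determinant, the $k$-th powers of at most $k+1$ distinct forms $\ell_r$ are linearly independent. The two SCMs have at most five slopes together, so the cumulants agree for $k\ge4$.

A source whose slope occurs in only one SCM is therefore Gaussian, and its third cumulant vanishes. At most three slopes remain, which gives the case $k=3$. If all slopes are shared, the argument also applies to $k=2$. ∎

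Let an alternative have effect $b\ne\beta$. Both true sources of finite slope are non-Gaussian. By Lemma 1, the alternative has the same slopes and source laws in every environment. Hence $b=\beta+\gamma_i/\alpha_i$ for all $i$, which gives (a). By (1), there are $\lambda_i\ne0$ with

$$
\tilde\epsilon_t^{(i)}\sim\alpha_i\epsilon_u^{(i)},\quad
\tilde\epsilon_u^{(i)}\sim\epsilon_t^{(i)}/\lambda_i,\quad
\tilde\epsilon_y^{(i)}\sim\epsilon_y^{(i)},\quad
\tilde\alpha_i=\lambda_i,\quad
\tilde\gamma_i=\lambda_i(\beta-b). \tag{2}
$$

Conversely, under (a), the family (2) reproduces the observed laws for any nonzero $\lambda_i$. It respects the table exactly when (b) holds and the $\lambda_i$ satisfy (c). ∎

### A.2 Proof of Proposition 1

If $(T,Y)$ is Gaussian, Cramér's theorem shows that every alternative has Gaussian noises. Write $u,\sigma,\tau$ for the variances of $\epsilon_u,\epsilon_t,\epsilon_y$. A Gaussian SCM with effect $b$ reproduces environment $i$ if and only if

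$$
\tilde\alpha^2\tilde u+\tilde\sigma=\operatorname{Var}_i(T), \tag{3}
$$

$$
\tilde\alpha\tilde\gamma\tilde u=C_i(b):=\operatorname{Cov}_i(T,Y-bT), \tag{4}
$$

$$
\tilde\gamma^2\tilde u+\tilde\tau=\operatorname{Var}_i(Y-bT). \tag{5}
$$

**Step 1: variables.** Give each variable $x$ of the system its own block of $\epsilon_t$, with true variance $\sigma_x$. Take $\sigma_o=1$, $\sigma_{x_0}=2$, and $3,4,\dots$ for the others. An alternative assigns to $x$ the value $\sigma_x-\tilde\sigma_x$. For every environment in the block of $x$, equation (3) becomes

$$
\tilde\alpha^2\tilde u=\alpha^2u+x. \tag{6}
$$

**Step 2: grids.** A *grid* consists of four environments in a $2\times2$ array. Each row is a block of $\alpha$, and each column is a block of $\epsilon_u$. The true values are $\alpha=\sqrt{p\mu},\sqrt\mu$ on the rows and $u=1/\mu,\ q/\mu$ on the columns, with $\mu>0$ chosen below. The values of $\alpha^2u$ then form the matrix

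$$
P=\begin{pmatrix}p&pq\\1&q\end{pmatrix}.
$$

Place the four environments in the blocks of $\epsilon_t$ specified by a $2\times2$ array $X$ of variables. In any alternative, the matrix of values $\tilde\alpha^2\tilde u$ has rank one. Thus (6) forces $\det(P+X)=0$.

Use one grid with $p=q=2$ and all entries of $X$ equal to $o$. Its determinant is $(2+o)^2-(4+o)(1+o)=-o$, so $o=0$.

For each gate, use a grid with the gate's $p,q$ and

$$
X=\begin{pmatrix}x&z\\o&y\end{pmatrix}.
$$

Its determinant equation is $(p+x)(q+y)=pq+z$, which is the gate.

**Step 3: linking $x_0$ to the effect.** Add two environments that together form a block of $\alpha$ and a block of $\gamma$, with $\alpha=\gamma=1$. They have singleton blocks of $\epsilon_u$, with $u=3$ and $u=1$. Place the first in the block of $x_0$ and the second in the block of $o$.

Their functions $C_i(b)$ are $3-5b$ and $1-2b$. Dividing (4) by (6) gives

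$$
\frac{3-5b}{3+x_0}=\frac{\tilde\gamma}{\tilde\alpha}=1-2b,
$$

where $3+x_0>0$ by (6). This is equivalent to $b(1+2x_0)=x_0$ and proves (i).

**Step 4: the remaining parameters.** All other blocks of $\gamma$, and all blocks of $\epsilon_y$, are singletons. Set $\tau_i=i$.

Choose a positive integer $\mu$ for each grid in turn so that different blocks of $\alpha$, and different blocks of $\epsilon_u$, have different values. Then set $\gamma_i=\theta_i\alpha_i$ in the grids, with positive integers $\theta_i$ that make these values distinct and different from $1$. Each choice excludes only $O(g+1)$ integers.

The table is now exact. The covariance matrices are rational, because $\alpha^2u$, $\gamma/\alpha$, $\sigma$ and $\tau$ are rational, and they have polynomial size.

**Step 5: the converse.** Given a small assignment, set $b=x_0/(1+2x_0)$ and $\tilde\sigma_x=\sigma_x-x$. In each grid, use

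$$
\tilde\alpha=\sqrt{(p+X_{11})\mu},\ \sqrt\mu\quad\text{on the rows},\qquad
\tilde u=1/\mu,\ (q+X_{22})/\mu\quad\text{on the columns}.
$$

Equation (3) then holds except in the upper right environment of each gate. There its left side exceeds its right side by the residual.

In the two linking environments, take $\tilde\alpha=1$ and $\tilde\gamma=1-2b$, with $\tilde u=3+x_0$ and $\tilde u=1$ respectively. These values satisfy (3) and (4). Define every other $\tilde\gamma_i$ by (4), and every $\tilde\tau_i$ by (5).

All parameters are continuous near the zero assignment, where they equal the true ones. Nearby, variances therefore stay positive, coefficients stay nonzero, and distinct block values stay distinct. This proves (ii). ∎

### A.3 Proof of Theorem 3

Non-identifiability asserts that there exist two parameter vectors with different effects, nonzero coefficients and positive variances that satisfy (3)–(5). The problem therefore lies in $\forall\mathbb R$.

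**Gates express arithmetic.** For rational $\lambda$, put $q=2+|\lambda|$ and introduce a new variable $w$. The two gates

$$
y=xw+qx+2w,\qquad z=xw+(q+\lambda)x+2w \tag{7}
$$

imply $z=y+\lambda x$. Conversely, small values satisfying this relation extend to (7) with the small value $w=(y-qx)/(2+x)$. A product $xy$ is obtained from the gate $z'=xy+2x+2y$ followed by two such linear steps.

To impose a homogeneous linear or quadratic equation, start from $o$, add its monomials by linear steps, and use $o$ as the final output. Every solution of the resulting gates satisfies the equation. Every small solution of the equation extends to a small solution of the gates.

**The reduction.** An instance of ETR-INV consists of equations of the forms $\xi=1$, $\xi+\xi'=\xi''$ and $\xi\xi'=1$. Deciding whether it has a solution with all variables in $[1/2,2]$ is $\exists\mathbb R$-complete (Abrahamsen et al., 2018, Theorem 7).

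Replace these equations by $\xi=x_0$, $\xi+\xi'=\xi''$ and $\xi\xi'=x_0^2$. For each variable $\xi$, add a new variable $\eta_\xi$ and the equation

$$
(2\xi-x_0)(2x_0-\xi)=\eta_\xi^2 .
$$

Dividing all variables by $x_0$ shows that this homogeneous system has a solution with $x_0\ne0$ exactly when the instance is satisfiable. Convert it to gates and apply Proposition 1.

If the instance is unsatisfiable, every solution has $x_0=0$, so $B=\{0\}$ by (i). If it is satisfiable, homogeneity gives arbitrarily small solutions with $x_0\neq0$. By (ii), $B$ then contains a nonzero value. ∎

### A.4 Proof of Theorem 4

**(a)** Encode $x_{j+1}=x_j^2$ for $0\le j<n$, where $x_n$ is the variable $o$. Each equation takes three gates: $v_j=x_j^2+2x_j+2x_j$, and (7) for $x_{j+1}=v_j-4x_j$. Proposition 1 gives $12n+6$ environments. Every solution has $x_0=0$, so $\beta=0$ is identifiable.

For small $\delta>0$, assign $x_j=\delta^{2^j}$ for $j<n$. Choose the auxiliary variables to satisfy the first two gates of each triple. Only the very last gate fails, and its residual is $\delta^{2^n}$.

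Proposition 1(ii) gives a family inside the box with effect $b=\delta/(1+2\delta)$. Its observed law differs from the truth in only one environment. There, the two covariance matrices of $(T,Y-bT)$ differ by $\delta^{2^n}$ in one entry, and both tend to a fixed positive definite matrix as $\delta\to0$. The Kullback–Leibler divergence between the laws of the full samples is therefore $O(N\delta^{2^{n+1}})$.

Take $\delta=c_0N^{-2^{-(n+1)}}$ with $c_0$ small. By Pinsker's inequality, the total variation distance is at most $0.1$. Under the true family, an honest set contains $0$ with probability at least $0.95$ and contains $b$ with probability at least $0.85$. It contains both with probability at least $0.8$, and $b\ge\delta/2$ for large $N$.

**(b)** We use the following special case of Basu and Mohammad-Nezhad (2022, Theorem 1). Let $f,h$ be polynomials of degree at most $d\ge2$ on a compact box in $\mathbb R^k$, and suppose that $h$ vanishes at every zero of $f$ in the box. Then $|h|^{L'}\le c|f|$ on the box, for some $c$ and some $L'\le(8d)^{2(k+7)}$.

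Let $\Sigma(\vartheta)$ list the covariance matrices at parameter $\vartheta$, and let $\vartheta_0$ be the true parameter. Take $f=\|\Sigma(\vartheta)-\Sigma(\vartheta_0)\|^2$ and $h=\beta(\vartheta)-\beta(\vartheta_0)$. Identifiability gives the hypothesis, with $d=10$ and $k\le5m+1$. Since $h$ is bounded, $|h|^L\le c'f$ on the box.

Let $\hat\Sigma$ list the empirical second-moment matrices. Report the effects of all $\vartheta$ in the box with $\|\Sigma(\vartheta)-\hat\Sigma\|^2\le K/N$. By Markov's inequality and compactness, for large enough $K$ the generating parameter qualifies with probability at least $0.95$, uniformly over the box. When $\vartheta_0$ qualifies, every qualifying $\vartheta$ has $f\le4K/N$, and hence $|h|=O(N^{-1/L})$. ∎

### A.5 Proof of Theorem 5

Subset Product asks, for positive integers $n_1,\dots,n_k$, whether some subcollection of $n_1,\dots,n_{k-1}$ has product $n_k$. It is NP-complete (Garey and Johnson, 1979, problem SP14). We may assume that $k\ge3$ and all $n_j\ge2$.

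**The family.** Use $2k$ environments, indexed cyclically. The blocks of $\gamma$ are $\{2j-1,2j\}$ and those of $\epsilon_u$ are $\{2j,2j+1\}$, for $j\in[k]$. All other blocks are singletons.

Let $D=k(k+\max_j n_j)+1$. Start with $e_i=f_i=D^{\lceil i/2\rceil}$. Multiply $e_{2j-1}$ by $n_j$ for each $j<k$, and multiply both $e_{2k}$ and $f_{2k}$ by $n_k$. Put $s_{2j}=s_{2j+1}=j$. Define

$$
\beta=0,\qquad \gamma_i=\lceil i/2\rceil,\qquad \alpha_i=\gamma_i+f_i/s_i,\qquad \alpha_i'=\gamma_i'=i,
$$

$$
\epsilon_u^{(i)}\sim s_iZ,\qquad \epsilon_t^{(i)}\sim e_iZ,\qquad \epsilon_{u'}^{(i)}\sim\epsilon_y^{(i)}\sim iZ .
$$

The $e_i$ are distinct. Also $\alpha_{2j-1}\ne\alpha_{2j}$, because $s_{2j-1}\ne s_{2j}$ for $j<k$ and $1/(k-1)\ne n_k/k$. Both values lie in $[D^j/k,\ D^j(k+\max_l n_l)]$, and these intervals are disjoint for different $j$. So the table is exact.

**The possible effects.** The finite slopes in environment $i$ are $0$, $1$ and $r_i=\gamma_i/\alpha_i\in(0,1)$. The truth and an alternative have at most seven slopes together. Comparing sixth cumulants as in Lemma 1 shows that all three true finite slopes occur in the alternative. They are therefore exactly its finite slopes.

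Only four slopes are now involved, so the third cumulants agree at each slope. Since $r_1\neq r_2$, we also have $B\subseteq\{0,1\}$.

**When $1\in B$.** Suppose an alternative has effect $1$. Put

$$
\tilde s_i=\big(\kappa_3(\tilde\epsilon_u^{(i)})/\kappa_3(Z)\big)^{1/3},\qquad h_i=-\tilde\gamma_i\tilde s_i .
$$

If the source of $\tilde U$ has slope $0$, then $\tilde\alpha_i\tilde s_i=e_i$ and $\tilde\gamma_i=-\tilde\alpha_i$, so $h_i=e_i$. If it has slope $r_i$, then $\tilde\alpha_i\tilde s_i=\alpha_is_i$ and $\tilde\gamma_i=(r_i-1)\tilde\alpha_i$, so $h_i=f_i$. Every block of $\gamma$ or $\epsilon_u$ contains one odd and one even index. Hence

$$
\prod_{i\text{ odd}}h_i=\prod_{i\text{ even}}h_i,\qquad h_i\in\{e_i,f_i\}. \tag{8}
$$

Conversely, given (8), we can solve $\tilde\gamma_i\tilde s_i=-h_i$ around the cycle, with $\tilde\gamma$ and $\tilde s$ constant on their blocks. Let $\tilde\epsilon_u^{(i)}\sim\tilde s_iZ$ and $\tilde\alpha_i=\tilde\gamma_i/(r-1)$, where $r=0$ if $h_i=e_i$ and $r=r_i$ otherwise. This reproduces the true source of slope $r$. Assign the source of slope $1$ to $\tilde\epsilon_t$, assign the remaining source of finite slope to $\tilde U'$, and keep $\epsilon_y$. The result is an alternative with effect $1$.

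After the powers of $D$ cancel, (8) says that a subcollection of $n_1,\dots,n_{k-1}$ has product $n_k$. So $\beta$ is identifiable exactly when the instance has no solution. ∎

### A.6 Proof of Theorem 6

Under the trivial table, $B(I)=\bigcap_{i\in I}B_i$, where $B_i=B(\{i\})$. We first show that each $B_i$ is either cofinite in $\mathbb R$ or the union of an interval and one point. A single point counts as an interval.

**Case 1: both sources of finite slope are non-Gaussian.** Then $B_i$ has two points, by Theorem 2.

**Case 2: both are Gaussian.** Their joint contribution to $(T,Y)$ is a nondegenerate Gaussian vector $(G_1,G_2)$. Put $H=G_2-bG_1$. For all but one $b$, the number $\tilde\alpha=\operatorname{Cov}(G_1,H)/\operatorname{Var}H$ is nonzero. Taking $\tilde U=H$, $\tilde\gamma=1$, $\tilde\epsilon_t=G_1-\tilde\alpha H$ and $\tilde\epsilon_y=\epsilon_y$ shows that $b\in B_i$.

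**Case 3: exactly one is non-Gaussian.** Call it $R$, with slope $r$. Let the Gaussian source have slope $r+d$ and variance $v$.

By Lemma 1, an alternative has a source $\tilde R$ of slope $r$ and a Gaussian source of some slope $r+zd$. Moreover, $\tilde R$ and $\tilde\epsilon_y$ have the same cumulants of order at least three as $R$ and $\epsilon_y$. Matching the covariance matrix of $(T,Y-rT)$ shows that the Gaussian source has variance $v/z$, so $z>0$, and that

$$
\operatorname{Var}\tilde R=\operatorname{Var}R+v(1-1/z),\qquad
\operatorname{Var}\tilde\epsilon_y=\operatorname{Var}\epsilon_y+vd^2(1-z). \tag{9}
$$

Conversely, if noises with these variances and higher cumulants exist, they reproduce the observed law. By (1), either finite slope can then be the effect.

Adding an independent Gaussian raises a variance without changing higher cumulants. So the first requirement in (9) remains feasible when $z$ increases, and the second when $z$ decreases. The feasible $z$ form an interval containing $1$. Hence $B_i=\{r\}\cup J$, where $J$ is the interval of corresponding values $r+zd$.

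**The upper bound.** Suppose $B=\{\beta\}$. Then some $B_i$ are not cofinite. Write each of these as $\{r_i\}\cup J_i$.

The interval $\bigcap J_i$ has at most one point, since all but finitely many of its points lie in $B$. A finite intersection of intervals equals the intersection of two of them, say $J_a\cap J_c$: take the most restrictive left end and the most restrictive right end. Therefore

$$
B_a\cap B_c\subseteq(J_a\cap J_c)\cup\{r_a,r_c\}
$$

contains at most two points other than $\beta$. Each is excluded by some further environment, so four environments suffice.

**The lower bound.** Take four environments with $\beta=0$, $\alpha=1$ and $\gamma\in\{\pm1,\pm2\}$. Let $\epsilon_u$ be uniform on $[-1,1]$. Let $\epsilon_t$ and $\epsilon_y$ be Gaussian with variances $1$ and $3|\gamma|$. This is Case 3 with $r=\gamma$, $d=-\gamma$ and $v=1$.

We cannot have $\operatorname{Var}\tilde R<\operatorname{Var}R$. Otherwise, adding an independent nondegenerate Gaussian to $\tilde R$ would give the cumulants, and hence the law, of the bounded variable $R$. So (9) is feasible exactly when $1\le z<1+3/|\gamma|$. The four sets $B_i$ are

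$$
(-3,0]\cup\{1\},\qquad (-3,0]\cup\{2\},\qquad [0,3)\cup\{-1\},\qquad [0,3)\cup\{-2\}.
$$

Their intersection is $\{0\}$. Omitting them in turn leaves the additional candidates $2$, $1$, $-2$ and $-1$. ∎

### A.7 Proof of Theorem 1

Write $m=2k$, read indices cyclically, and let $j$ range over $[k]$.

**(a)** Let $\pi_i$ be the $i$-th prime. Take any $\beta$, and set

$$
\alpha_i=\gamma_i=\lceil i/2\rceil,\qquad
\epsilon_u^{(2j)}\sim\epsilon_u^{(2j+1)}\sim m^jZ,\qquad
\epsilon_t^{(i)}\sim\pi_iZ,\qquad \epsilon_y^{(i)}\sim Z .
$$

In the exact table, the blocks of $\alpha$ and $\gamma$ are $\{2j-1,2j\}$, those of $\epsilon_u$ are $\{2j,2j+1\}$, and those of $\epsilon_t$ are singletons. Conditions (a) and (b) of Theorem 2 hold. Since $Z$ is not symmetric, condition (c) reads

$$
\lambda_{2j}=\lambda_{2j-1},\qquad \lambda_{2j+1}/\lambda_{2j}=\pi_{2j+1}/\pi_{2j}. \tag{10}
$$

Multiplying around the cycle gives $\prod_j\pi_{2j-1}=\prod_j\pi_{2j}$, which is false. So $\beta$ is identifiable from $[m]$.

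After any environment is removed, the constraints (10) form a path and have a positive solution. Then (2) is an alternative with effect $\beta+1$, and it restricts to every smaller subset.

The table is also exact for this alternative. Ratios of $\lambda_i$ across different blocks of $\alpha$, and of $\pi_i/\lambda_i$ across different blocks of $\epsilon_u$, are nonempty products of distinct primes with exponents $\pm1$. They therefore differ from $1$. The laws of $\alpha_i\epsilon_u^{(i)}$ are distinct, because $\alpha_i<m$ and the two members of a block of $\epsilon_u$ have different $\alpha_i$.

**(b)** Here $k\ge3$ is odd. Let the blocks of $\alpha$ be $\{2j-1,2j\}$ and those of $\gamma$ be $\{2j,2j+1\}$. Let $\epsilon_u$ have one block, and let the other blocks be singletons. By (4), every $b\in B$ is a root of

$$
Q(b)=\prod_{i\text{ odd}}C_i(b)-\prod_{i\text{ even}}C_i(b),
$$

a polynomial of degree at most $k$.

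Consider the point where $\beta=0$ and all other parameters equal $1$, except that $\sigma_i=2$ for even $i$. There $Q(b)=(1-2b)^k-(1-3b)^k$. This has degree $k$, and its roots are $(1-\omega)/(2-3\omega)$ with $\omega^k=1$. As $k$ is odd, $k-1$ of them are nonreal.

These roots stay nonreal in a neighborhood of the point. Throughout that neighborhood $Q$ has only one real root, so $B=\{\beta\}$. The table is exact on a nonempty open subset of the neighborhood.

Fix a family in this subset. View the blocks of $\alpha$ and $\gamma$ as vertices and the environments as edges. Removing an environment turns this cycle into a path. Keep $u$ and the coefficient at one end of the path fixed. For $b$ near $\beta$, solve (4) edge by edge, and then define $\tilde\sigma_i$ and $\tilde\tau_i$ by (3) and (5).

These parameters are continuous in $b$ and equal the true ones at $b=\beta$. They therefore give an alternative with the same exact table for every $b$ in an open interval around $\beta$. ∎
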